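# Provable Acceleration from Gradient Signs Alone for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Most gradient-based attacks move along the sign of a gradient, and the sign is commonly blamed for discarding the magnitude and direction that a fast optimizer needs. In this paper, we prove that for convex quadratic objectives, signs alone attain the accelerated rates up to logarithmic factors. Our randomized methods observe no function values and no gradient norms, but may query points outside the feasible set. On a box in $\mathbb R^N$, a tuning-free clipped momentum method attains Nesterov's $1/T^2$ rate, up to one logarithm, with $O(\log(NT))$ sign queries per iteration. Without constraints, a radius-varying version minimizes any strongly convex quadratic with $\sqrt\kappa$ queries, up to logarithmic factors. Here $\kappa$ is a given bound on the condition number after the best diagonal rescaling, which need not be known. The dimension enters only through logarithms, and the exponent $1/2$ is optimal even with exact gradients. The same rate holds for non-quadratic losses sufficiently close to a minimizer with positive definite Hessian.

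## 1 INTRODUCTION

An $L_\infty$ adversarial attack maximizes a loss over a box around a given input. FGSM (Goodfellow et al., 2015), I-FGSM (Kurakin et al., 2017) and PGD (Madry et al., 2018) do this while keeping only the signs of the gradient. MI-FGSM (Dong et al., 2018) keeps the signs of a momentum. The same compression is used in distributed training (Bernstein et al., 2018).

Sign steps can fail on simple convex problems (Karimireddy et al., 2019). The paper on clipped normalized-gradient momentum (clipped NGM; Anonymous) attributes such failures to the information that the sign removes. It replaces the sign by a clipping rule that preserves direction, and states an $O(1/\sqrt T)$ rate for convex losses.

A failure of one update rule, however, does not show that the missing information is needed. The underlying question concerns all algorithms: *how much slower must a method be if signs are all that it sees?* The published bounds that we know for strongly convex problems suggest a high price. Even on quadratics, they grow polynomially with the dimension and at least linearly with the condition number. With full gradients, heavy-ball momentum (Polyak, 1964) needs only the square root of the condition number, in any dimension.

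We answer the question in the setting of Polyak's theorem, that is, globally for quadratics and locally for smooth functions. In this setting the worst-case price is only logarithmic. Our contributions are as follows.

- For any convex quadratic on a box, we obtain the rate $\tilde O(1/T^2)$ from signs alone, without knowing any smoothness constant (Theorem 3.2). The iterates stay in the box, but auxiliary queries may leave it.
- For any unconstrained strongly convex quadratic, we obtain query complexity $\tilde O(\sqrt\kappa)$, given a bound on the initial distance and a bound $\kappa$ on the optimally rescaled condition number (Theorem 3.5). This also improves the bounds known to us for methods with *exact* gradients that must find the rescaling themselves.
- We obtain the corresponding linear rate for quadratics, and locally for every twice differentiable loss with positive definite Hessian at the minimizer (Theorem 3.6).

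The main new idea is a way to measure, in every coordinate, the size of an error that cannot be observed. We mix the real problem with auxiliary problems whose solutions are known. Random rotations keep their errors statistically alike, although the solver is nonlinear.

## 2 RELATED WORK

This section fixes the model and reviews the closest results.

### 2.1 SIGN-BASED METHODS AND ATTACKS

Consider
$$\min f(w),\quad \text{s.t. } w\in\mathbf Q, \tag{1}$$
where $\mathbf Q$ is $\mathbb R^N$ or a box $\{w:|w_i-c_i|\le r_i\ \forall i\}$ with all $r_i>0$. For an attack, $f$ is the negative loss and $r_i=\epsilon$. A *sign query* at $w\in\mathbb R^N$ returns
$$s(w)=\operatorname{sign}(\nabla f(w))\in\{-1,0,1\}^N .$$
We count queries and use exact arithmetic. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_A^2=w^\top Aw$, and $\odot$ for the coordinate-wise product.

On a box, the Frank–Wolfe method needs only $s(w)$ and has rate $O(1/T)$ for smooth convex functions. Chen et al. (2020) use it as an attack. Linear rates for sign descent are given by Karimi et al. (2016), Li et al. (2021) and Leplat et al. (2025). These methods also use a norm of the gradient, and their worst-case bounds contain the product of $N$ and the condition number. Ramdas & Singh (2013) use gradient signs in coordinate descent, with polynomial dependence on $N$. Anikin et al. (2026) study sign-based box splitting on special function classes. Rprop (Riedmiller & Braun, 1993) adapts one step-size per coordinate from signs.

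### 2.2 MOMENTUM AND DIAGONAL SCALING

For $H\succ0$, let $\kappa^\star(H)$ be the least $\kappa$ such that some diagonal $D$ satisfies
$$H\preceq D\preceq\kappa H. \tag{2}$$
This is the condition number after the best diagonal rescaling. It is at most the ordinary condition number and can be arbitrarily smaller.

Jambulapati et al. (2023) show that Jacobi scaling leaves a condition number of order $(\kappa^\star)^2$ in the worst case. The resulting bound for conjugate gradients is $\tilde O(\kappa^\star)$ matrix-vector products. They also compute a near-optimal scaling with $\tilde O((\kappa^\star)^{3/2})$ products. Kunstner et al. (2023) search for coordinate-wise step-sizes and need $\tilde O(\sqrt N\kappa^\star)$ successful steps. All these methods use exact gradients.

In the other direction, randomized methods with exact gradients need $\sqrt\kappa/\operatorname{polylog}\kappa$ queries to minimize quadratics of condition number $\kappa$ to inverse-polynomial accuracy, in dimension polynomial in $\kappa$ (Braverman et al., 2020). This lower bound applies to sign queries as well.

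Several of our ingredients are known. Random thresholds are standard in one-bit sensing (Baraniuk et al., 2017), and Horváth et al. (2022) study unbiased rounding to a geometric grid. Our inner iteration follows AdaACSA (Ene et al., 2021), whose coordinate-wise step-sizes shrink as the iterates move. Acceleration under multiplicative noise appears in Vaswani et al. (2019). Adaptive multigrid (Brezina et al., 2004) runs a solver on problems with solution zero to expose slow errors. We are not aware of an earlier use of our mixing argument.

## 3 THE PROPOSED PROBED SIGN MOMENTUM AND ITS ACCELERATED CONVERGENCE

The method rests on two observations. First, signs determine the gradient of a quadratic up to a fixed unknown factor in each coordinate. Second, these factors do not matter if one knows how far each coordinate has to move.

Fix an integer $T\ge2$. Put $\tau_{-1}=0$ and $\tau_k=(3/2)^k/(NT^2)$ for $k\ge0$. Let $K$ be the least index with $\tau_K\ge32N^2T^2$. Given a point $y$ and a probe vector $\xi$, draw independent $\zeta_k$ uniformly from $[\tau_{k-1},\tau_k]$ and set
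$$\hat h=\sum_{k=0}^K(\tau_k-\tau_{k-1})\,\frac{s(y+\zeta_k\xi)+s(y-\zeta_k\xi)}2 . \tag{3}$$

**Lemma 3.1.** *Let $f$ be quadratic with Hessian $H$, and put $h_i=\nabla_if(y)/|(H\xi)_i|$. Interpret $0/0$ as $0$, and any other division by zero as $\pm\infty$. The following hold almost surely.*

*(i) If $|h_i|\ge\tau_K$, then $\hat h_i=\tau_K\operatorname{sign}(h_i)$.*

*(ii) Otherwise, $\hat h_i$ is $h_i$ rounded up or down to the grid $\{0,\pm\tau_0,\dots,\pm\tau_K\}$, and $\mathbb E\hat h_i=h_i$.*

Algorithm 1 feeds this coordinate-wise normalized gradient into a clipped momentum method. It is stated on $[-1,1]^N$, and $P$ clips each coordinate to $[-1,1]$. For a general box we apply it to $u\mapsto f(c+r\odot u)$, which has the same gradient signs, and map the output back.

---

**Algorithm 1** Probed sign momentum (PSM)

**Input:** the number of iterations $T\ge2$.

1. Set $w_0=z_0=0$ and $d_1=(N,\dots,N)$. Draw $\xi$ uniformly from $[-1,1]^N$.
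2. For $t=1,\dots,T$, with $\gamma_t=2/(t+1)$:
   - $y_t=(1-\gamma_t)w_{t-1}+\gamma_tz_{t-1}$
   - compute $\hat h_t$ by (3) at $y_t$, with fresh thresholds $\zeta_k$
   - $z_t=P[z_{t-1}-t\,d_t\odot\hat h_t]$
   - $w_t=(1-\gamma_t)w_{t-1}+\gamma_tz_t$
   - $d_{t+1,i}=d_{t,i}\big/\big(1+(z_{t,i}-z_{t-1,i})^2/8\big)$ for all $i$

**Output:** $w_T$.

---

As in clipped NGM, the multiplier $d_t$ never increases. Here it is a vector, so it can absorb the unknown factors $|(H\xi)_i|$.

**Theorem 3.2.** *Let $f$ be a quadratic on $\mathbb R^N$ with Hessian $H\succeq0$, and let $\mathbf Q$ be a box with radii $r$. PSM makes at most $26\,T\ln(2NT)$ sign queries, not necessarily in $\mathbf Q$. For every diagonal $D\succeq H$, its output $w_T\in\mathbf Q$ satisfies*
$$\mathbb Ef(w_T)-\min_{\mathbf Q}f\le\frac{90\ln(2NT)}{T^2}\,\|r\|_D^2 .$$

We now turn to unconstrained problems.

**Assumption 3.3.** *$f(w)=f(w^*)+\frac12\|w-w^*\|_H^2$ with $H\succ0$. The algorithm is given $\kappa\ge\kappa^\star(H)$, a point $w_0$, and $R>0$ with $\|w_0-w^*\|\le R$.*

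Restarting PSM on cubes costs an extra factor $\sqrt N$, because the error may be concentrated on a few unknown coordinates. To remove this factor, we need radii $r_i$ that track the error in each coordinate.

Write $v=w^*-w_0$. For any $\theta\ne0$, one query gives the gradient signs of $f_\theta(x)=\frac12\|x-\theta v\|_H^2$:
$$\operatorname{sign}\nabla f_\theta(x)=\operatorname{sign}(\theta)\,s(w_0+x/\theta). \tag{4}$$
Algorithm 2 keeps a matrix whose first column estimates $v$ and whose other columns estimate $0$. The errors of the latter are visible. After a rotation of the columns, each column estimates a known multiple of $v$, so (4) lets us improve it.

---

**Algorithm 2** Radius-varying PSM

**Input:** $w_0$, $R$, $\kappa$, accuracy $\nu\in(0,1/2]$ and failure probability $\delta\in(0,1/2]$.

1. Set
$$q=\lceil5\ln(23\kappa)\rceil,\quad S=\Big\lceil\log_4\frac{2N}{\nu\delta^3}\Big\rceil,\quad\sigma=R/\delta,\quad\rho=2^{-S}\sigma .$$
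   Let $T\ge2$ be the least integer with $T^2\ge1440\,q\kappa\ln(2NT)$.
2. Draw $X\in\mathbb R^{N\times(1+Sq)}$ with independent $\mathcal N(0,\sigma^2)$ entries.
3. Repeat $S$ times:
   - Remove the last $q$ columns of $X$ and call them $G$. Set $r_i=\big(\rho^2+\sum_jG_{ij}^2\big)^{1/2}$.
   - Draw a uniformly random (Haar) orthogonal matrix $O$ of the remaining size. Set $Y=XO$ and $\theta_j=O_{1j}$.
   - For each column $Y_j$, run $T$ iterations of PSM on $f_{\theta_j}$ over the box with center $Y_j$ and radii $r$. Call the output $Y'_j$.
   - Set $X=Y'O^\top$.

**Output:** $w_0+X$, where $X$ now has one column.

---

All $\theta_j$ are nonzero almost surely. Let $E^{(m)}$ be the error matrix after $m$ stages, that is, $X$ with $v$ subtracted from its first column. Call a random matrix $E$ *rotation invariant* if $EU$ has the same law as $E$ for every orthogonal $U$.

**Lemma 3.4.** *Under Assumption 3.3, $(E^{(m)})$ is a Markov chain whose transition laws do not depend on $v$. Each transition preserves rotation invariance.*

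The wide random start makes $E^{(0)}$ close in law to a rotation invariant matrix. By Lemma 3.4, the visible errors then reveal the size of the invisible one, row by row and at every stage.

**Theorem 3.5.** *Let Assumption 3.3 hold. Algorithm 2 makes*
$$O\Big(\sqrt\kappa\,\ln^3(2N\kappa)\,\ln^2\frac N{\nu\delta}\Big)$$
*sign queries. With probability at least $1-\delta$, its output $w$ satisfies $f(w)-f(w^*)\le\nu\|H\|R^2$.*

Restarts give a linear rate, which survives small departures from a quadratic.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $H\succ0$ have least eigenvalue $\mu$. Suppose that we are given $\kappa\ge\kappa^\star(H)$, $\bar\kappa\ge\max\{\kappa,\|H\|/\mu\}$, and $w_0$, $R>0$ with $\|w_0-w^*\|\le R$. Put $B=(2N\bar\kappa)^C$, and assume that $f$ is differentiable with*
$$\|\nabla f(w)-H(w-w^*)\|\le\frac\mu B\|w-w^*\|\quad\text{whenever }\|w-w^*\|\le BR. \tag{5}$$
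*Then, for every integer $n\ge1$ and $\delta\in(0,1/2]$, a restarted version of Algorithm 2 finds $w$ with $\|w-w^*\|\le2^{-n}R$ with probability at least $1-\delta$. It uses*
$$O\big(\sqrt\kappa\,\ln^5(2N\bar\kappa)\;n\ln(n/\delta)\big)$$
*sign queries. The answers to queries outside the ball in (5) may be arbitrary.*

For the quadratic with Hessian $H$ and minimizer $w^*$, (5) holds for every $R$. For any $f$ with $\nabla f(w^*)=0$ and $\nabla^2f(w^*)=H$, it holds for all sufficiently small $R$. If the Hessian is $M$-Lipschitz, $R\le\mu/(MB^2)$ suffices. Thus the guaranteed neighborhood shrinks polynomially with $N$, while the query count grows only polylogarithmically.

All proofs are in Appendix A.

## 4 CONSEQUENCES

This paper reports no experiments. We instead record what the theorems give for attacks and for linear systems.

### 4.1 ATTACKING A QUADRATIC LOSS

Let the loss $J$ be a concave quadratic with Hessian $-H$, and let $L_\infty=\max_{\|u\|_\infty\le1}u^\top Hu$. The semidefinite relaxation bound of Nesterov (1998), in dual form, gives a diagonal $D\succeq H$ with $\operatorname{tr}D\le\frac\pi2L_\infty$. On the $L_\infty$ ball of radius $\epsilon$, Theorem 3.2 therefore yields
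$$\max J-\mathbb EJ(x_T^{adv})\le\frac{45\pi\ln(2NT)\,L_\infty\epsilon^2}{T^2}.$$
The Frank–Wolfe bound with the same oracle is $O(L_\infty\epsilon^2/T)$. PSM produces the same iterates if $J$ is composed with any function of positive derivative, since this preserves signs.

### 4.2 LOCAL CONVERGENCE OF ATTACKS

Let $J$ be twice differentiable, but not necessarily concave, and let $x^*$ be a local maximizer on the box. Let $I$ be the set of coordinates of $x^*$ strictly between their bounds, and assume $-\nabla^2_{II}J(x^*)\succ0$.

If $\|x_0-x^*\|\le R$ and $R$ is small enough, the coordinates of $x_0$ within $R$ of a bound are exactly those outside $I$. Fix them at that bound and apply Theorem 3.6 to the others. For small $R$ the ball in (5) is feasible, so infeasible queries can be answered arbitrarily. The attack then converges at the accelerated rate and evaluates the model only at admissible inputs.

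### 4.3 LINEAR SYSTEMS

For a positive definite system $Hw=b$, a sign query costs one product with $H$. Given a constant-factor upper bound on $\kappa^\star(H)$ and a bound on the norm of the solution, Theorem 3.5 solves the system with $\tilde O(\sqrt{\kappa^\star})$ products and $\tilde O(N\sqrt{\kappa^\star})$ further operations. Up to logarithms, this matches the standard bound for conjugate gradients when the best diagonal preconditioner is supplied for free.

## 5 CONCLUSION AND FUTURE WORK

On convex quadratics, and near nondegenerate minimizers, gradient signs suffice for acceleration with only polylogarithmic dependence on the dimension. Slow convergence of sign steps in these settings is therefore due to the update rule, and is not forced by a lack of information.

We make no global claim for non-quadratic losses. We also do not prove a nearly dimension-free accelerated linear rate for box-constrained quadratics from an arbitrary start. Both are natural next questions, as is reducing the logarithmic factors, which are too large for ten-step attacks.

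# A APPENDIX

## A.1 CONVERGENCE ANALYSIS OF PSM

**Proof of Lemma 3.1**

Since $\nabla f(y\pm\zeta\xi)=\nabla f(y)\pm\zeta H\xi$, for every $\zeta>0$ with $\zeta\ne|h_i|$ we have
$$\tfrac12\big[s_i(y+\zeta\xi)+s_i(y-\zeta\xi)\big]=\operatorname{sign}(h_i)\,\mathbf 1\{\zeta<|h_i|\}.$$
If $|h_i|\ge\tau_K$, every term of (3) is present, which proves (i).

Otherwise let $|h_i|\in[\tau_{k-1},\tau_k)$. The terms with index below $k$ sum to $\tau_{k-1}\operatorname{sign}(h_i)$, and those above $k$ vanish. Term $k$ is present with probability $(|h_i|-\tau_{k-1})/(\tau_k-\tau_{k-1})$. This proves (ii). ∎

**Proof of Theorem 3.2**

Rescaling to $[-1,1]^N$ replaces $H$ by $\operatorname{diag}(r)H\operatorname{diag}(r)$, and likewise $D$. So we may assume $\mathbf Q=[-1,1]^N$ and $\|r\|_D^2=\operatorname{tr}D$.

Put $\ell=\ln(2NT)\ge\ln4$. By minimality of $K$, we have $\tau_K<48N^2T^2$, so $(3/2)^K\le3(2NT)^4$. Each iteration therefore uses $2(K+1)\le26\ell$ queries.

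Let $u$ minimize $f$ on $\mathbf Q$. Write $g_t=\nabla f(y_t)$, $\Delta_t=z_t-z_{t-1}$ and $A_t=t(t+1)/2$. All of $y_t,z_t,w_t$ lie in $\mathbf Q$. Since $w_t-y_t=\gamma_t\Delta_t$, convexity gives
$$\begin{aligned}f(w_t)&=f(y_t)+\langle g_t,w_t-y_t\rangle+\tfrac12\gamma_t^2\|\Delta_t\|_H^2\\&\le(1-\gamma_t)f(w_{t-1})+\gamma_tf(u)+\gamma_t\langle g_t,z_t-u\rangle+\tfrac12\gamma_t^2\|\Delta_t\|_D^2 .\end{aligned}$$
We have $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$ and $A_t\gamma_t^2\le2$. Multiplying by $A_t$ and summing,
$$A_T\big(f(w_T)-f(u)\big)\le\underbrace{\sum_{t=1}^T\|\Delta_t\|_D^2}_{P_1}+\underbrace{\sum_{t=1}^Tt\langle g_t,z_t-u\rangle}_{P_2}. \tag{6}$$
We bound both sums one coordinate at a time. Fix $i$, drop it from the notation for vectors, and put $\lambda_t=1/d_t$. Thus $\lambda_1=1/N$ and $\lambda_{t+1}=\lambda_t(1+\Delta_t^2/8)$.

*Bounding $P_1$.* We have $|\Delta_t|\le2$ and $\lambda_t|\Delta_t|\le t\tau_K$. Hence $\lambda_{t+1}-\lambda_t\le t\tau_K/4$, and
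$$\lambda_{T+1}/\lambda_1\le1+12N^3T^4\le(2NT)^4 .$$
Since $x\le10\ln(1+x/8)$ on $[0,4]$, it follows that $\sum_t\Delta_t^2\le10\ln(\lambda_{T+1}/\lambda_1)\le40\ell$. Summing over coordinates,
$$P_1\le40\ell\operatorname{tr}D. \tag{7}$$

*Bounding $P_2$.* Let $L_i=\sum_j|H_{ij}|$ and $a=(H\xi)_i$. Then $|a|\le L_i$, and $|\nabla_if(y)-\nabla_if(0)|\le L_i$ on $\mathbf Q$. We claim that the contribution $V_i=\sum_tt\,g_t(z_t-u)$ of coordinate $i$ satisfies
$$\mathbb EV_i\le\frac{7L_i}{2N}. \tag{8}$$

Suppose first that $|\nabla_if(0)|>3L_i$. Then $g_t$ has a constant sign and $|g_t|>2|a|$. By Lemma 3.1, $\hat h_t$ has the same sign and $|\hat h_t|\ge4/3$. The first step therefore reaches the endpoint $-\operatorname{sign}(g_t)$, and $z_t$ stays there. So $V_i\le0$.

Now suppose $|\nabla_if(0)|\le3L_i$, so that $|g_t|\le4L_i$. If $L_i=0$, then $V_i=0$. Otherwise, call the probe *bad* if $|a|<L_i/(8N^2T^2)$. Some $j$ has $|H_{ij}|\ge L_i/N$. Given the other entries of $\xi$, the variable $a$ is uniform on an interval of length at least $2L_i/N$. Hence the probe is bad with probability at most $1/(8NT^2)$. Since always $V_i\le8T^2L_i$, bad probes contribute at most $L_i/N$ to $\mathbb EV_i$.

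Condition on a probe that is not bad. Then $h_t=g_t/|a|$ satisfies $|h_t|\le\tau_K$, so $\hat h_t$ is conditionally unbiased. The projection inequality gives
$$t\hat h_t(z_t-u)\le\frac{\lambda_t}2\big[(z_{t-1}-u)^2-(z_t-u)^2-\Delta_t^2\big].$$
Sum over $t$, using $(z_0-u)^2\le1$ and $\frac12(\lambda_{t+1}-\lambda_t)(z_t-u)^2\le\frac14\lambda_t\Delta_t^2$. We obtain
$$\sum_tt\hat h_t(z_t-u)\le\frac1{2N}-\frac14\sum_t\lambda_t\Delta_t^2 . \tag{9}$$

To handle the rounding error, let $\tilde z_t=P[z_{t-1}-th_t/\lambda_t]$. It is determined before the thresholds of iteration $t$ are drawn, so
$$\mathbb E\big[(h_t-\hat h_t)(\tilde z_t-u)\mid\xi\big]=0 . \tag{10}$$
We also claim that
$$t(h_t-\hat h_t)(z_t-\tilde z_t)\le\tfrac14\lambda_t\Delta_t^2+2t\tau_0 . \tag{11}$$
If $|h_t|<\tau_0$, this follows from $|h_t-\hat h_t|\le\tau_0$. It is also clear if $z_t=\tilde z_t$.

In the remaining case, $h_t$ and $\hat h_t$ have the same sign, and $|h_t-\hat h_t|\le b/2$ with $b=\min\{|h_t|,|\hat h_t|\}$. The shorter of the two steps is not clipped, since otherwise both would end at the same endpoint. Hence $|\Delta_t|\ge tb/\lambda_t$. As $P$ is non-expansive, the left side of (11) is at most
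$$\frac{t^2(h_t-\hat h_t)^2}{\lambda_t}\le\frac{t^2b^2}{4\lambda_t}\le\frac14\lambda_t\Delta_t^2 .$$

Combining (9), (10) and (11),
$$\mathbb E[V_i\mid\xi]\le|a|\Big(\frac1{2N}+2A_T\tau_0\Big)\le\frac{5L_i}{2N}.$$
Adding the contribution of bad probes proves (8).

Since $H\succeq0$, we have $|H_{ij}|\le(H_{ii}+H_{jj})/2$. So $\sum_iL_i\le N\operatorname{tr}H\le N\operatorname{tr}D$, and $\mathbb EP_2\le\frac72\operatorname{tr}D$. With (6), (7) and $A_T\ge T^2/2$,
$$\mathbb Ef(w_T)-f(u)\le\frac{(80\ell+7)\operatorname{tr}D}{T^2}\le\frac{90\ell\operatorname{tr}D}{T^2}.\qquad∎$$

## A.2 CONVERGENCE ANALYSIS OF RADIUS-VARYING PSM

**Proof of Lemma 3.4**

Write the error matrix at the start of a stage as $E=[F,G]$, where $G$ holds the last $q$ columns. These do not include the first column, so they equal the columns removed from $X$. Thus $r$ is a function of $G$. The columns of $FO$ are $Y_j-\theta_jv$.

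PSM commutes with translations. Running it on $f_{\theta_j}$ from the center $Y_j$ is the same as running it on $\frac12\|\cdot\|_H^2$ from the center $(FO)_j$ and adding $\theta_jv$. Let $\Psi_r$ denote the run on $\frac12\|\cdot\|_H^2$, applied to each column with independent randomness. The new error matrix is
$$E'=\Psi_r(FO)\,O^\top . \tag{12}$$
This rule does not involve $v$, which proves the first claim.

Suppose that $E$ is rotation invariant, and fix an orthogonal $U$. Then $(FU,G)$ has the law of $(F,G)$. Since $O$ is Haar and independent of $E$, the triple $(FU,G,U^\top O)$ has the law of $(F,G,O)$. Substituting this triple into (12) produces $E'U$. Hence $E'U$ has the law of $E'$. ∎

**Proof of Theorem 3.5**

Define the *ideal chain* by the transitions (12), started from a matrix with independent $\mathcal N(0,\sigma^2)$ entries. The initial law of the real chain differs only by the shift $-v$ in the first column. By Pinsker's inequality, the two initial laws are within total variation distance $\|v\|/(2\sigma)\le\delta/2$. By Lemma 3.4, the same bound holds for the laws of the two trajectories.

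We now work in the ideal chain, where every $E^{(m)}$ is rotation invariant. Its columns have a common law. Let $\mathcal E_m$ be the expectation of $\|\cdot\|_H^2$ under this law, and fix a diagonal $D$ satisfying (2).

Consider the stage that starts from $E^{(m)}=[F,G]$, and let $e$ be a column of $FO$. The pair $(FO,G)$ has the law of $(F,G)$. So for each $i$, the vector $(e_i,G_{i1},\dots,G_{iq})$ is spherically symmetric. This has two consequences.

First, $\mathbb Er_i^2=\rho^2+q\,\mathbb Ee_i^2$. Since $D\preceq\kappa H$,
$$\mathbb E\|r\|_D^2\le\kappa\big(\rho^2\operatorname{tr}H+q\,\mathcal E_m\big). \tag{13}$$

Second, the box nearly contains the solution. A spherically symmetric vector is a uniform direction times an independent length, so we may compare it with a Gaussian vector. For independent standard Gaussians $Z_0,\dots,Z_q$,
$$\mathbb E\big[e_i^2\mathbf 1\{|e_i|>r_i\}\big]\le\beta\,\mathbb Ee_i^2,\qquad\beta:=\mathbb E\Big[Z_0^2\,\mathbf 1\Big\{Z_0^2>\sum_{j=1}^qZ_j^2\Big\}\Big].$$
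Using $\mathbf 1\{x>0\}\le\exp(x/4)$ and the choice of $q$,
$$\beta\le2^{3/2}(2/3)^{q/2}\le\frac{2^{3/2}}{23\kappa}\le\frac1{8\kappa}.$$
The point $e^+$ with $e_i^+=e_i\mathbf 1\{|e_i|>r_i\}$ lies in the box with center $e$ and radii $r$. It satisfies
$$\mathbb E\|e^+\|_H^2\le\mathbb E\|e^+\|_D^2\le\beta\,\mathbb E\|e\|_D^2\le\mathcal E_m/8 . \tag{14}$$

Apply Theorem 3.2 to $\frac12\|\cdot\|_H^2$, conditionally on $(e,r)$. By (13), (14) and the choice of $T$,
$$\mathbb E\|\Psi_r(e)\|_H^2\le\mathbb E\|e^+\|_H^2+\frac{180\ln(2NT)}{T^2}\,\mathbb E\|r\|_D^2\le\frac{\mathcal E_m}4+\frac{\rho^2\operatorname{tr}H}8 .$$
Multiplication by $O^\top$ preserves the sum of the squared $H$-norms of the columns. Hence the last bound also holds for $\mathcal E_{m+1}$. Since $\mathcal E_0=\sigma^2\operatorname{tr}H$, induction gives
$$\mathcal E_m\le\big(4^{-m}\sigma^2+\rho^2/6\big)\operatorname{tr}H . \tag{15}$$
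In particular,
$$\tfrac12\mathcal E_S\le4^{-S}\sigma^2N\|H\|\le\tfrac\delta2\,\nu\|H\|R^2 .$$

By Markov's inequality, $\frac12\|E^{(S)}\|_H^2>\nu\|H\|R^2$ has probability at most $\delta/2$ in the ideal chain. It therefore has probability at most $\delta$ in the real chain, where $E^{(S)}=w-w^*$.

Finally, there are $S$ stages, each with at most $Sq$ calls to PSM. We have $q=O(\ln(2\kappa))$ and $T=O(\sqrt{q\kappa\ln(2N\kappa)})$. The total of at most $26S^2qT\ln(2NT)$ queries is within the stated bound. ∎

## A.3 RESTARTS AND NON-QUADRATIC LOSSES

**Proof of Theorem 3.6**

A *basic run* is Algorithm 2 with accuracy $\nu=1/(72\bar\kappa)$ and failure probability $1/16$. We first show that it ends within $R/6$ of $w^*$ with probability at least $3/4$.

Consider a basic run on the quadratic model $\frac12\|w-w^*\|_H^2$. By Theorem 3.5, with probability at least $15/16$ its output satisfies $\|w-w^*\|^2\le2\nu\bar\kappa R^2=R^2/36$.

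Let $k_0=1+Sq$, and let $Q$ be the number of queries. Below, "poly" means a quantity bounded by an absolute power of $2N\bar\kappa$. Each of $Q$, $S$, $k_0$, $\tau_K$, $1/\tau_0$, $\sigma/R$ and $R/\rho$ is poly. By (4), each query point has the form
$$w=w^*+p/\theta_j,\qquad p=(FO)_j+r\odot(y_t\pm\zeta_k\xi).$$

*The vectors $p$ are bounded.* In the ideal chain, (15) gives $\mathbb E\|E^{(m)}\|_F^2\le2k_0\sigma^2N\bar\kappa$, where $\|\cdot\|_F$ is the Frobenius norm. Apply Markov's inequality to the sum over $m<S$, and then the total variation bound. With probability at least $7/8$, the real chain satisfies
$$\|E^{(m)}\|_F^2\le32Sk_0\sigma^2N\bar\kappa\qquad\text{for all }m<S.$$
We have $\|r\|\le\|E^{(m)}\|_F+\sqrt N\rho$ and $\|p\|\le\|E^{(m)}\|_F+(1+\tau_K)\|r\|$. On this event, every query has $\|p\|\le\mathrm{poly}\cdot R$.

*The signs have a margin.* Put $\eta=1/(64QNk_0)$, and in each call to PSM put $a=H(r\odot\xi)$. We exclude three kinds of event.

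- For a call, $|\theta_j|<\eta$. This has probability at most $\eta\sqrt{k_0}$, because $\theta_j$ is a coordinate of a uniform unit vector in dimension at most $k_0$.
- For a call and a coordinate, $|a_i|<\eta\mu\rho$. This has probability at most $\eta$, because the coefficient of $\xi_i$ in $a_i$ is $H_{ii}r_i\ge\mu\rho$.
- For a query and a coordinate, $|(Hp)_i|<\eta\tau_0|a_i|/2$. This has probability at most $2\eta$. Indeed, $(Hp)_i$ is affine in $\zeta_k$ with slope $\pm a_i$, and $\zeta_k$ is a fresh uniform variable on an interval of length at least $\tau_0/2$.

Their union has probability at most $Q\eta(\sqrt{k_0}+3N)\le1/16$. Outside it, every query has $1/|\theta_j|\le\mathrm{poly}$ and $|(Hp)_i|\ge\mu R/\mathrm{poly}$ for all $i$.

Choose $C$ large enough. Then, with probability at least $1-\frac1{16}-\frac18-\frac1{16}=\frac34$, the run on the model ends within $R/6$ of $w^*$ and all its queries satisfy
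$$\|w-w^*\|\le BR,\qquad\min_i\big|(H(w-w^*))_i\big|>\frac\mu B\|w-w^*\| .$$
At such points, (5) shows that $f$ and the model return the same signs. Give the run on $f$ the same random choices. By induction over the queries, the two runs coincide on this event. This proves the claim about a basic run.

*Restarts.* In each round, perform $\lceil8\ln(n/\delta)\rceil$ independent basic runs. Select an output that lies within $R/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-\delta/n$ more than half of the outputs lie within $R/6$ of $w^*$. In that case a suitable output exists, and every suitable output lies within $R/3+R/6=R/2$ of $w^*$.

Replace $w_0$ by the selected point and $R$ by $R/2$. Condition (5) remains true. A union bound over $n$ rounds gives the stated accuracy and probability. By Theorem 3.5, each basic run uses $O(\sqrt\kappa\ln^5(2N\bar\kappa))$ queries, which gives the stated total. ∎
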